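# The Price of Noise: Optimal Evaluation Costs for Mutation-Based Search

Claude

*Autonomous unpublished manuscript*

## 1 NOTATIONS

Lecarpentier et al. [9] show that (1+1) LUCIE, which re-evaluates individuals until the elite is identified, solves noisy OneMax and LeadingOnes in the noise-free order of *generations*. We determine how many *evaluations* these problems require when any mutation-based algorithm and any evaluation method may be used. The results involve a number $c$ that depends on the noisy problem. It is defined below and computed in Theorem 1.

- **Every problem (Theorem 2).** Every mutation-based algorithm needs at least $(1-o(1))\,c\,N\ln N$ evaluations, whatever the fitness function and the noise model, provided $\ln c=N^{o(1)}$.
- **OneMax (Theorem 3).** This bound is attained, leading constant included, for every additive noise distribution. For Gaussian noise of large variance $\sigma^2$, it equals $(\frac12+o(1))\sigma^2N\ln N$.
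- **LeadingOnes (Theorem 4).** The optimal cost under Gaussian noise is $\Theta(N^2+\sigma^2N)$. Noise of variance up to $N$ thus costs only a constant factor, whereas identifying the elite at every generation of the (1+1) EA costs $\Omega(\sigma^2N^2)$.

A *noisy problem* is a family $(P_x)_{x\in\{0,1\}^N}$ of probability laws on $\mathbb R$, together with a target string $z$. Evaluating $x$ returns an independent sample of $P_x$. This covers prior noise, posterior noise and noise that depends on the individual.

A *mutation-based algorithm* is a unary unbiased algorithm in the sense of [12]. It first evaluates a uniformly random string. At each later step, it chooses an earlier string and a number $k\in\{0,\dots,N\}$, flips a uniformly random set of $k$ bits, and evaluates the result. Its choices may depend on the observed values and on its own past choices, but not on the bits. Every unary unbiased operator is a mixture of such flips [3], and $k=0$ is a re-evaluation. Populations, non-elitism, adaptive mutation rates and sample reuse are all allowed. We write $T$ for the first step at which $z$ is evaluated.

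Let $\mathcal P$ be a finite family of ordered pairs of laws, and let $\theta\in\{0,1\}$ be unknown. A *test* repeatedly chooses a pair $(P^0,P^1)\in\mathcal P$ and receives a sample of $P^\theta$. It may be adaptive and randomized. It stops after $\tau\in\{1,2,\dots,\infty\}$ samples. One should read $\theta=1$ as "the mutation was useful" and stopping as discarding the offspring. The *screening cost* is

$$c=c(\mathcal P)\overset{\text{def}}{=}\inf_{\text{tests}}\frac{\mathbb E_0(\tau)}{\mathbb P_1(\tau=\infty)}\ \ge 1 .$$

The screening cost of a noisy problem is that of its *neighbour pairs*: the pairs $(P_x,P_y)$ with $x$ and $y$ at Hamming distance 2.

Finally, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance, $h$ is the largest value of $H$ on $\mathcal P$, and TV is the total variation distance. We set $\ell\overset{\text{def}}{=}\ln N$ and assume $N$ large. The noise may depend on $N$, and all implicit constants are absolute.

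## 2 PROOF OF THEOREM 1

**Claim:** If $h>0$, then $c=\Theta(1/h^2)$. If moreover $\mathcal P$ consists of one pair $(P^0,P^1)$, then

$$c=\exp\left(\sum_{s=1}^\infty\frac{1-\mathrm{TV}\big((P^0)^{\otimes s},(P^1)^{\otimes s}\big)}{s}\right).\tag{1}$$

This preparatory result is essentially classical. The right-hand side of Equation 1 is the inverse of Lorden's $\mathcal L$-number [13], and the optimal test is the one used for quickest search [8] and for finding a biased coin [2]. Lemma 2.1 is a stopped form of the subadditivity of Hellinger distance [7]. We include proofs because we need arbitrary laws and adaptively chosen pairs.

**Lemma 2.1.** *Consider a test with bounded $\tau$, all of whose pairs satisfy $H\le h$. For any function $\varphi\in[0,b]$ of its samples and its private randomness,*

$$\left|\sqrt{\mathbb E_1\varphi}-\sqrt{\mathbb E_0\varphi}\right|\le\sqrt{17\,b\,h^2\,\mathbb E_0\tau}.$$

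*Proof.* Let $\psi(y)=2y^2/(1+y^2)$ for $y\ge0$. We have $\psi(y)\le\min(y,2)$, $0\le y\psi'(y)\le1$ and $|y^2\psi''(y)|\le3$. Hence, for all $w\ge0$,

$$\psi(yw)\ge\psi(y)+y\psi'(y)(w-1)-8(w-1)^2 .$$

For $w\ge1/2$ this follows from Taylor's formula, and for $w<1/2$ the right-hand side is at most 0.

Take $w=\sqrt{dP^1/dP^0}$, using the absolutely continuous part of $P^1$. Then $\mathbb E_0(w-1)\ge-h^2/2$ and $\mathbb E_0(w-1)^2\le h^2$. If $L_s$ is the likelihood ratio after $s$ samples, each sample therefore lowers $\psi(\sqrt{L_s})$ by at most $8.5h^2$ in conditional expectation. Thus

$$\mathbb E_0\sqrt{L_\tau}\ge\mathbb E_0\psi(\sqrt{L_\tau})\ge1-8.5h^2\mathbb E_0\tau .$$

The two laws of the transcript are at squared Hellinger distance $2-2\mathbb E_0\sqrt{L_\tau}\le17h^2\mathbb E_0\tau$. The triangle inequality in $L^2$ gives the result. □

**Lemma 2.2.** *For $0<\eta\le1/2$, some test has $\mathbb P_1(\tau=\infty)\ge1-\eta$ and $\mathbb E_0\tau=O(\ln(1/\eta)/h^2)$.*

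*Proof.* Always use a pair with $H=h$, and stop when $L_s<\eta$. Under $\mathbb P_1$, the process $1/L_s$ is a nonnegative supermartingale, so the test stops with probability at most $\eta$. Markov's inequality for $\sqrt{L_s}$ gives $\mathbb P_0(\tau>s)\le\min(1,\eta^{-1/2}e^{-sh^2/2})$. Sum over $s$. □

We can now prove Theorem 1.

*Proof.* Lemma 2.2 gives $c=O(1/h^2)$. Given a test with $\mathbb E_0\tau<\infty$, apply Lemma 2.1 to its truncation at $s$, with $\varphi=\mathbf 1(\tau>s)$. Letting $s\to\infty$ gives $\mathbb P_1(\tau=\infty)\le17h^2\mathbb E_0\tau$, so $c\ge1/(17h^2)$.

Now consider a single pair. Let $\tau^*$ be the first $s\ge1$ with $L_s\le1$, where $L_s$ may be infinite under $\mathbb P_1$. Define

$$U(l)=\sup_{\text{tests}}\big(c\,l\,\mathbb P_1(\tau=\infty)-\mathbb E_0\tau\big).$$

This function is nondecreasing, with $U(1)=0$ and $U(l)\le cl$. Conditioning on the first sample gives

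$$U(l)\le-1+\mathbb E_0\big(U(lL_1)\mathbf 1(lL_1>1)\big)+c\,l\,\mathbb P_1(L_1=\infty).$$

Iterating $s$ times from $l=1$, and then using $U(l)\le cl$, we obtain $0\le-\mathbb E_0\min(\tau^*,s)+c\,\mathbb P_1(\tau^*>s)$. Letting $s\to\infty$ shows that $\tau^*$ attains the infimum defining $c$.

The Sparre Andersen identity [4, Section XII.7], applied to the random walk $\ln L_s$, states that for $0<y<1$,

$$\sum_{s\ge0}\mathbb P_\theta(\tau^*>s)y^s=\exp\sum_{s\ge1}\frac{y^s}{s}\mathbb P_\theta(L_s>1).$$

Infinite steps, which have only one sign under each $\mathbb P_\theta$, are covered by truncation. Let $y\uparrow1$, after multiplying by $1-y$ in the case $\theta=1$. This gives

$$\mathbb E_0\tau^*=\exp\sum_s\frac{\mathbb P_0(L_s>1)}s,\qquad\mathbb P_1(\tau^*=\infty)=\exp\Big(-\sum_s\frac{\mathbb P_1(L_s\le1)}s\Big).$$

Equation 1 follows, since $\mathbb P_0(L_s>1)+\mathbb P_1(L_s\le1)$ is one minus the total variation distance between the $s$-fold products. □

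## 3 PROOF OF THEOREM 2

**Claim:** Consider any noisy problem and any finite family $\mathcal P$ containing its neighbour pairs. If $c=c(\mathcal P)$ satisfies $\ln c\le N^{o(1)}$, then every mutation-based algorithm has

$$\mathbb E(T)\ge(1-o(1))\,c\,N\ln N .$$

Without noise one may take $c=1$, and the claim becomes the $\Omega(N\ln N)$ bound of [12], with the leading constant obtained in [3, 11]. Earlier negative results under noise, such as those of [5, 6], concern particular algorithms. We know of no earlier bound of this form for all mutation-based algorithms. Some restriction on $c$ is necessary, because blind sampling finds $z$ in $2^N$ expected steps.

The difficulty is that one evaluation carries information about every mutation in its ancestry. An algorithm might therefore screen many mutations with the same samples. We charge each mutation for the first $m$ evaluations of its descendants, and show that an evaluation is, on average, charged to essentially at most one promising mutation. Four lemmas precede the main proof.

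We first arrange the run as a tree whose root is the first string. By passing to complements, we may assume that each later step either evaluates an existing node or its complement, or creates a child with $1\le k\le N/2$ flips and evaluates that child or its complement. We write $p(v)$ for the parent of $v$, and $D(v)$ for the Hamming distance from $v$ to the nearer of $z$ and its complement. Set

$$m=\lceil\ell/h^2\rceil,\qquad M=\lceil cN^2\rceil,\qquad\beta=1/\ell,\qquad\nu=e^{-N/\ell^8},$$

$$d_0=\lceil\ln M\rceil,\qquad d_1=\lfloor N/\ell^{11}\rfloor .$$

By Theorem 1, $c\le m=O(c\ell)$. The assumption on $c$ then gives

$$d_0=N^{o(1)},\qquad M^2\beta^{d_0}=o(1),\qquad\beta^{-d_1}mM^2\nu=o(1/N).\tag{2}$$

A node is *heavy* at step $t$ if it is the root, or if its subtree, itself included, has received at least $m$ evaluations before step $t$. Otherwise it is *light*. Ancestors of heavy nodes are heavy. Let $\rho_t$ be the smallest value of $D$ over the nodes that are heavy at step $t$. This sequence is nonincreasing.

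Fix $d\in[d_0,d_1]$, and let $\Theta_d$ be the number of steps $t\le M$ with $\rho_t\ge d$. The *charge* $u_v\le m$ of a non-root node $v$ is the number of steps $t\le\Theta_d$ at which its subtree is evaluated while $v$ is light.

**Lemma 3.1.** *There is a number $\Lambda=O(\ell)$, with $\Lambda\ge1$, such that every test with $\tau\le m$ satisfies*

$$\mathbb E_1\tau\le\Lambda\,\mathbb E_0\tau\qquad\text{and}\qquad\mathbb P_1(\tau=m)\le(1+o(1))\frac{\mathbb E_0\tau}{c}.$$

*Proof.* The first bound is Lemma 2.1 with $\varphi=\tau$ and $\Lambda=(1+\sqrt{17mh^2})^2$. For the second, whenever $\tau=m$, continue with the test of Lemma 2.2 for $\eta=1/\ell$. The definition of $c$, applied to the combined test, gives

$$c(1-1/\ell)\,\mathbb P_1(\tau=m)\le\mathbb E_0\tau+\mathbb P_0(\tau=m)\,O(\ln\ell/h^2).$$

Since $\mathbb P_0(\tau=m)\le\mathbb E_0\tau/m$, the right-hand side is $(1+O(\ln\ell/\ell))\,\mathbb E_0\tau$. □

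For the next two lemmas, consider a step $t\le\Theta_d$ that creates a node $v$. We write $\mathbb E_*$ and $\mathbb P_*$ for conditioning on the entire past, strings included, and on the choices of $p(v)$ and $k$. Let $j=D(p(v))$, let $W$ be a set of $j$ bits realizing this distance, and let $R$ be the number of flipped bits in $W$. Define $w_r=\mathbb E_*(u_v\mid R=r)$ for $0\le r\le\min(j,k)$.

**Lemma 3.2.** *For $1\le r\le\min(j,k)$,*

$$w_r\le\Lambda w_{r-1}\qquad\text{and}\qquad\mathbb P_*(u_v=m\mid R=r)\le(1+o(1))\frac{w_{r-1}}c .$$

*Proof.* Draw $S^1$ uniformly among the $k$-sets with $r$ elements in $W$. Obtain $S^0$ by replacing a uniform element of $S^1\cap W$ with a uniform element outside $S^1\cup W$. Such an element exists because $j,k\le N/2$. By symmetry, $S^0$ is uniform among the $k$-sets with $r-1$ elements in $W$. Call *world $\theta$* the run in which $v$ is created by flipping $S^\theta$.

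Generate each later mutation by flipping an initial segment of a random permutation attached to its step. Condition on these permutations, on $(S^0,S^1)$, and on the private randomness of the algorithm.

Given the values observed so far, the algorithm makes the same choice in both worlds. Outside the subtree of $v$, it evaluates the same string in both. Inside, the two strings differ exactly in the two bits of $S^0\triangle S^1$, so their laws form a known pair of $\mathcal P$. The evaluations inside the subtree therefore form a test, which simulates the outside evaluations with private randomness.

Stop this test as soon as $v$ is heavy, or $t>M$, or $\rho_t<d$. While $v$ is light, its whole subtree is light, so $\rho_t$ is the same in both worlds. The stopping rule thus does not depend on $\theta$. The test takes exactly $u_v$ samples. Apply Lemma 3.1 and average over the conditioning. □

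Next we define the event that $v$ crosses level $d$ and becomes heavy:

$$\mathrm{Pass}_v\overset{\text{def}}{=}\big(D(p(v))\ge d>D(v)\big)\wedge(u_v=m).$$

**Lemma 3.3.** *We have*

$$\mathbb E_*\big(u_v\beta^{D(v)}\big)\le2\beta\cdot\beta^{j}\,\mathbb E_*u_v+2m\nu,\tag{3}$$

$$\mathbb P_*(\mathrm{Pass}_v)\le(1+o(1))\frac{d}{cN}\,\beta^{j-d}\,\mathbb E_*u_v+\nu .\tag{4}$$

*Proof.* We distinguish two cases.

*Distant parent, $j>N/\ell^6$.* The set $\mathcal B=\{x:D(x)\le N/\ell^8\}$ has at most $2(N+1)^{N/\ell^8}$ elements. At least $\binom Nj\ge2^j$ strings have $D=j$, and they all mutate into $\mathcal B$ with the same probability. The mutation kernel is symmetric, so double counting gives

$$\mathbb P_*(v\in\mathcal B)\le|\mathcal B|\,2^{-j}\le\nu .$$

Outside $\mathcal B$ we have $\beta^{D(v)}\le\nu$ and $D(v)>d$. Both inequalities follow.

*Close parent, $j\le N/\ell^6$.* Put $a=\Lambda\beta^{-4}=O(\ell^5)$. The variable $R$ is hypergeometric, so $\mathbb E_*\binom Rr\le\binom kr(j/N)^r$ for all $r$. Consequently,

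$$\mathbb E_*a^R\le\Big(1+\frac{aj}N\Big)^k,\qquad\mathbb E_*\Big(\binom R2a^R\Big)\le k^2\Big(\frac{aj}N\Big)^2\Big(1+\frac{aj}N\Big)^k .$$

The second bound follows from the first by conditioning on two given flips falling in $W$. Also, $\mathbb P_*(R=0)\ge(1-2j/N)^k$, so Lemma 3.2 gives

$$w_r\le\Lambda^rw_0\le\Lambda^r(1-2j/N)^{-k}\,\mathbb E_*u_v .$$

Note that $(1+aj/N)/(1-2j/N)\le2$.

We have $D(v)=\min(j+k-2R,\ N-j-k+2R)$, and the second term is at least $N/4$. Hence

$$\mathbb E_*\big(u_v\beta^{D(v)}\big)\le\beta^{j+k}w_0\,\mathbb E_*a^R+m\nu\le(2\beta)^k\beta^j\,\mathbb E_*u_v+m\nu,$$

which proves Equation 3.

For Equation 4, we may assume $j\ge d$. If $(j,k)=(d,1)$, then $\mathrm{Pass}_v$ requires $R=1$, which has probability $d/N$. The bound then follows from Lemma 3.2 and $w_0\le(1+o(1))\mathbb E_*u_v$.

Otherwise $j+k\ge d+2$. Since $\mathrm{Pass}_v$ requires $j+k-2R<d$, it forces $R\ge2$. Thus

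$$\mathbf 1(\mathrm{Pass}_v)\le\frac{u_v}m\binom R2\beta^{2(j+k-2R-d)} .$$

Taking expectations,

$$\mathbb P_*(\mathrm{Pass}_v)\le\frac{\mathbb E_*u_v}{m}\,\beta^{2(j-d)}\Big(\frac{aj}N\Big)^2k^2(2\beta^2)^k\le\frac{\mathbb E_*u_v}m\,\beta^{j-d}\Big(\frac{ad}N\Big)^2 .$$

The last step uses $k^2(2\beta^2)^k\le1$ and $(j/d)^2\le4^{j-d}$. As $m\ge c$ and $a^2d/N=O(1/\ell)$, Equation 4 follows. □

The last lemma bounds the sharing of samples along lineages. Summing over the non-root nodes created up to step $\Theta_d$, define

$$A_d=\mathbb E\sum_vu_v\beta^{D(p(v))},\qquad A'_d=\mathbb E\sum_vu_v\beta^{D(v)},\qquad B_d=\mathbb E\sum_{t\le\Theta_d}\beta^{\rho_t}.$$

**Lemma 3.4.** *We have $A_d\le(B_d+2mM\nu)/(1-2\beta)$ and $A'_d\le B_d+4mM\nu$.*

*Proof.* The nodes charged at step $t$, if any, form a path $v_1,\dots,v_q$ ending at the evaluated node, and $p(v_1)$ is heavy. Therefore

$$\sum_{i=1}^q\beta^{D(p(v_i))}\le\beta^{\rho_t}+\sum_{i=1}^q\beta^{D(v_i)} .$$

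Summing over $t\le\Theta_d$ gives $A_d\le B_d+A'_d$. Summing Equation 3 over the at most $M$ nodes gives $A'_d\le2\beta A_d+2mM\nu$. These quantities are finite, and both bounds follow. □

We can now prove Theorem 2.

*Proof.* The root has $D<d$ with probability at most $\nu$. Suppose that it does not, and that $\rho_{M+1}<d$. Then some node with $D<d$ is heavy just after step $\Theta_d$. The first node with $D<d$ on the path from the root to that node satisfies $\mathrm{Pass}_v$. Equation 4, Lemma 3.4 and Equation 2 yield

$$\frac1d\,\mathbb P(\rho_{M+1}<d)\le\frac{1+o(1)}{cN}\,\mathbb E\sum_{t\le M}\beta^{\rho_t-d}\,\mathbf 1(\rho_t\ge d)+o(1/N),$$

uniformly in $d$. Sum over $d_0\le d\le d_1$. Each step $t\le\Theta_{d_0}$ contributes at most $1/(1-\beta)$ to the resulting double sum, and later steps contribute nothing. Since $\sum_{d=d_0}^{d_1}1/d=(1-o(1))\ell$,

$$(1-o(1))\,\ell\;\mathbb P(\rho_{M+1}<d_0)\le\frac{\mathbb E\Theta_{d_0}}{cN}+o(1).$$

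If $\mathbb E\Theta_{d_0}\le cN\ell$, then $\mathbb P(\rho_{M+1}\ge d_0)\le\mathbb P(\Theta_{d_0}=M)\le\ell/N$. In every case, therefore,

$$\mathbb E\Theta_{d_0}\ge(1-o(1))\,cN\ell .$$

It remains to rule out an early hit by a light node. If $T\le\Theta_{d_0}$, some non-root node has $D(v)=0$ and $u_v\ge1$. By Lemma 3.4,

$$\mathbb P(T\le\Theta_{d_0})\le A'_{d_0}\le M\beta^{d_0}+4mM\nu .$$

Equation 2 now gives $\mathbb ET\ge\mathbb E\Theta_{d_0}-M\,\mathbb P(T\le\Theta_{d_0})=\mathbb E\Theta_{d_0}-o(1)$. □

## 4 PROOF OF THEOREM 3

**Claim:** Let evaluations return $\mathrm{OneMax}(x)+\xi$, where $\mathrm{OneMax}(x)$ is the number of ones in $x$ and $\xi$ has any known law. If the screening cost $c$ of this problem is finite, some mutation-based algorithm has $\mathbb E(T)\le(1+o(1))\,cN\ln N$. When $\ln c\le N^{o(1)}$, the optimal expected number of evaluations is therefore $(1\pm o(1))\,cN\ln N$.

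Resampling until all comparisons are reliable [1] gives $O(\sigma^2N\ln^2N)$ for Gaussian noise with $1\le\sigma\le N^{O(1)}$. The analysis of [9] also pays a logarithmic confidence term at every generation. Here, high confidence is bought only for offspring that survive screening. The algorithm keeps one parent and flips one bit per generation.

Let $Q_i$ be the law of $i+\xi$, so that $h=H(Q_{-1},Q_1)$. Up to translation, the informative neighbour pairs are $(Q_{-1},Q_1)$ and $(Q_1,Q_{-1})$. If the parent has fitness $i$, the offspring has fitness $i-1$ (the case $\theta=0$) or $i+1$ (the case $\theta=1$). Evaluating the offspring and subtracting $i$ realizes the first pair. Evaluating its complement and subtracting $N-i$ realizes the second. Any test can thus be run on an offspring.

The algorithm uses an estimate $\hat\imath$ in place of $i$. By translation invariance, this moves the law of each sample by the Hellinger distance $H(Q_{\hat\imath},Q_i)$. Put $b=\lceil6/h^2\rceil=\Theta(c)$.

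**Lemma 4.1.** *(Location) From $s$ evaluations of the parent, one can compute $\hat\imath$ such that $H^2(Q_{\hat\imath},Q_i)\le10\ell/s$ with probability at least $1-N^{-3}$.*

*(Verification) If $H^2(Q_{\hat\imath},Q_i)\le1/(100b)$, one can determine $\theta$ with error probability at most $\eta\le1/2$, using $O(c\ln(1/\eta))$ evaluations of the offspring.*

*Proof.* For location, maximize the likelihood over $\{0,\dots,N\}$. By Markov's inequality for the square root of the likelihood ratio, a value $i'$ is at least as likely as $i$ with probability at most $\exp(-sH^2(Q_{i'},Q_i)/2)$. A union bound gives the claim.

For verification, the likelihood ratio test between $Q_{-1}^{\otimes b}$ and $Q_1^{\otimes b}$ errs with probability at most $e^{-3}<0.05$. Using $\hat\imath$ changes the law of a batch of $b$ samples by at most $0.1$ in total variation. Each batch thus gives the right answer with probability at least $0.85$. Take the majority of $O(\ln(1/\eta))$ batches. □

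We can now prove Theorem 3.

*Proof.* The algorithm has two phases. Whenever an offspring replaces its parent, $\hat\imath$ is increased by 1. Correct decisions therefore leave $H(Q_{\hat\imath},Q_i)$ unchanged.

*First phase.* Run $\lceil N\ln\ell\rceil$ generations, in blocks of $\lceil\sqrt\ell\rceil$. At the start of each block, locate the parent with $s=\lceil1000b\ell\rceil$. Accept or reject each offspring by verification with $\eta=1/\ell$. The cost is $O(cN\sqrt\ell\ln\ell)=o(cN\ell)$.

A block contains an error with probability at most $3/\sqrt\ell$. The number $g$ of zeros in the parent thus evolves according to $\mathbb Eg'\le(1-1/N)\mathbb Eg+3/\sqrt\ell$. Its final value $g_0$ satisfies $\mathbb Eg_0\le4N/\sqrt\ell$.

*Second phase.* Locate the parent once with $s=bN$. Except with probability $N^{-3}$, this gives $h_1^2\overset{\text{def}}{=}H^2(Q_{\hat\imath},Q_i)=O(\ell/(cN))$.

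Fix a test with $\alpha=\mathbb P_1(\tau=\infty)>0$ and $\mathbb E_0\tau\le(1+1/\ell)c\alpha$. Run it on each offspring for $\tau'=\min(\tau,m')$ samples, where $m'=\lceil c\ell^{5/4}\rceil$. The offspring *survives* if $\tau>m'$. A survivor is verified with $\eta=N^{-4}$, and replaces the parent if it is declared better.

If $\hat\imath=i$, a worse offspring has $\mathbb E\tau'\le(1+o(1))c\alpha$. A better one survives with probability at least $\alpha$, and has $\mathbb E\tau'=O(\ell^{5/4}c\alpha)$ by Lemma 2.1.

To account for $\hat\imath\ne i$, apply Lemma 2.1 to the pairs formed by the ideal and the actual sample laws. With $\varphi=\tau'$, both expectations change by a factor $1+o(1)$, since $m'h_1^2=o(1)$. With $\varphi$ the indicator of survival, the square root of the survival probability of a better offspring changes by

$$O\Big(\sqrt{h_1^2\,\ell^{5/4}c\alpha}\Big)=o(\sqrt\alpha).$$

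Verification costs $O(c\ell)=o(m')$, so a generation costs at most $(1+o(1))\tau'$ evaluations.

Follow the run until the optimum is accepted or a subroutine errs. With $g$ zeros, a generation has expected cost at most $(1+o(1))c\alpha\,(1+O(\ell^{5/4}g/N))$. It produces a better survivor with probability at least $(1-o(1))\alpha g/N$. By Wald's identity, the total expected cost is at most

$$(1+o(1))\,c\;\mathbb E\sum_{g=1}^{g_0}\Big(\frac Ng+O(\ell^{5/4})\Big)\le(1+o(1))\,cN\ell+O(cN\ell^{3/4}).$$

Each verification follows $m'$ screening samples, so there are $O(N)$ verifications in expectation. The second phase therefore errs with probability $O(N^{-3})$.

Finally, restart after every $\lceil cN^2\rceil$ evaluations. One attempt, stopped when it finds the optimum, has expected length at most $(1+o(1))cN\ell$. By Markov's inequality, it succeeds with probability $1-o(1)$. This proves the upper bound, and Theorem 2 gives the lower bound. □

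## 5 PROOF OF THEOREM 4

**Claim:** Let $\mathrm{LO}(x)$ be the number of leading ones of $x$. If every $P_x$ has mean $\mathrm{LO}(x)$ and variance at most $\sigma^2$, a mutation-based algorithm that knows only $N$ and $\sigma$ achieves $\mathbb E(T)=O(N^2+\sigma^2N)$. Under additive Gaussian noise of variance $\sigma^2\le2^{N/2}$, every mutation-based algorithm has $\mathbb E(T)=\Omega(N^2+\sigma^2N)$.

In the bounds obtained by resampling [1], by LUCIE [9] and by non-elitist populations [10], the noise multiplies the $N^2$ term. We avoid this by postponing selection. A mutation that causes a large loss is detected at once and cheaply. Small losses are looked for only after many mutations have accumulated, so neutral mutations share the expensive evaluations. Nested checkpoints with rewinding are a familiar device in interactive coding [15].

Set $K=\lfloor\log_2(N/16)\rfloor$. For $0\le j\le K$, set

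$$g_j=2^{2j/3},\qquad s_j=1+\lfloor32\sigma^22^{-7j/6}\rfloor .$$

Given a level $i$, the procedure $\mathrm{Walk}(y,j)$ does the following.

1. If $j=K$, obtain $y'$ by flipping one random bit of $y$. Otherwise, set $y'=\mathrm{Walk}(\mathrm{Walk}(y,j+1),j+1)$.
2. Estimate $\mathrm{LO}(y')$ by the median of 23 independent means of $s_j$ evaluations.
3. Return $y'$ if the estimate exceeds $i-g_j$, and return $y$ otherwise.

**Lemma 5.1.** *$\mathrm{Walk}(x,0)$ uses $O(N+\sigma^2)$ evaluations. If $i=\mathrm{LO}(x)<N$, it returns a string with $\mathrm{LO}>i$ with probability at least $0.013$.*

*Proof.* There are $2^j$ calls at depth $j$, so the cost is $23\sum_j2^js_j=O(N+\sigma^2)$.

Call an estimate at depth $j$ *accurate* if its error is at most $g_j/2$. By Chebyshev's inequality, one mean is inaccurate with probability at most $2^{-j/6}/8$. The median is then inaccurate with probability at most $2^{23}(2^{-j/6}/8)^{12}\le2^{-12}4^{-j}$. Whatever the flipped positions, all estimates are accurate with probability at least $0.99$.

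Draw the $2^K$ flipped positions in advance. With probability at least $\frac1{32}\cdot\frac{15}{16}$, exactly one of them is $i+1$. In that case, call the calls containing this flip *critical*. At each depth $j\ge1$, the critical call has one sibling, which contains $2^{K-j}$ flips.

Say that a position $q$ is *$j$-shallow* if $i+1-\frac32g_j<q\le i$. Given the time of the critical flip, the probability that for some $j$ the sibling at depth $j$ flips a $j$-shallow position is at most

$$\sum_{j=1}^K2^{K-j}\,\frac{3g_j}{2(N-1)}\le\frac{3N}{32(N-1)}\sum_{j\ge1}2^{-j/3}<\frac12 .$$

Assume that no sibling does so, and that all estimates are accurate.

Suppose that the sibling at depth $j$ receives a string with $\mathrm{LO}\ge i$. It returns either this string or one with $\mathrm{LO}>i-\frac32g_j$. In the latter case, $\mathrm{LO}<i$ would put the first zero at a $j$-shallow position, and the sibling flips no such position. It therefore preserves the first $i$ bits. It also preserves bit $i+1$, which it never flips.

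By induction from depth $K$ to depth 0, a critical call that receives a string with $\mathrm{LO}=i$ builds a string $y'$ with $\mathrm{LO}>i$. Since its estimate is accurate, it returns $y'$. The success probability is at least $\frac{15}{512}\cdot\frac12\cdot0.99>0.013$. □

We can now prove Theorem 4.

*Proof. Upper bound.* Let $s=1+\lfloor400\sigma^2\rfloor$, and repeat the following round from the current string $x$. Take for $i$ the rounded mean of $s$ evaluations of $x$, and compute $y=\mathrm{Walk}(x,0)$. Then evaluate each of $x$ and $y$ afresh $s$ times. Replace $x$ by $y$ if the mean of $y$ exceeds that of $x$ by more than $1/2$.

By Chebyshev's inequality, $i$ is correct with probability at least $0.99$. The final difference of means has variance at most $1/200$. A better $y$ is thus accepted with probability at least $0.98$, so Lemma 5.1 shows that a round gains at least 1 with probability at least $1/100$.

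A string $y$ that is worse by $\Delta\ge1$ is accepted with probability at most $1/(200\Delta^2)$, so the expected loss is at most $1/200$. Each round before the optimum therefore increases $\mathrm{LO}(x)$ by at least $1/200$ in expectation. By optional stopping, at most $200N$ rounds are needed in expectation, each of cost $O(N+\sigma^2)$.

*Lower bound.* Without noise, every mutation-based algorithm needs $\Omega(N^2)$ expected evaluations on LeadingOnes [12]. This bound persists under Gaussian noise, which an algorithm can simulate. It remains to prove $\Omega(\sigma^2N)$, and we may assume $\sigma^2\ge100$ and $T<\infty$ almost surely.

By unbiasedness, we may draw the target $z$ uniformly and let $\mathrm{LO}(x)$ be the length of the common prefix of $x$ and $z$. Fix $j\le N/2$ and $q=\lfloor\sigma^2/100\rfloor$. Call *marked* the first $q$ evaluations of strings with $\mathrm{LO}\ge j$.

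Compare the true run with a reference run in which marked evaluations have mean $j$. Stop both after the $q$-th marked evaluation, if it occurs. In the reference run, the evaluated strings are independent of $z_{j+1},\dots,z_N$. This has three consequences.

- Each marked evaluation has $\mathbb E(\mathrm{LO}-j)^2\le3$. The Kullback–Leibler divergence of the reference run from the true run is thus at most $3q/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is below $0.1$.
- In the reference run, some marked string is optimal with probability at most $q2^{-N/2}\le0.01$.
- In the reference run, by symmetry in $z_{j+1}$, the probability that there are $q$ marked evaluations and that fewer than $q/2$ of them have $\mathrm{LO}=j$ is at most $1/2$.

In the true run, with probability at least $0.39$, neither of the last two events occurs. At least $q/2$ evaluations before $T$ then have $\mathrm{LO}$ exactly $j$. Summing over $j\le N/2$ gives $\mathbb ET=\Omega(qN)$. □

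## 6 ADDITIONAL RESULTS ON ONEMAX AND LEADINGONES

**Explicit constants.** For symmetric noise, negating a sample exchanges the two pairs of Section 4, so Equation 1 applies. Uniform noise on $[-a,a]$ with $a\ge1$ gives $1-\mathrm{TV}=(1-1/a)^s$, hence $c=a$. With $\Phi$ the standard normal distribution function, Gaussian noise gives

$$c=c_G(\sigma)\overset{\text{def}}{=}\exp\Big(2\sum_{s\ge1}\frac{\Phi(-\sqrt s/\sigma)}s\Big).$$

For instance, the optimal cost of OneMax at $\sigma=1$ is about $1.56\,N\ln N$. As $\sigma\to\infty$, subtract $\sum_se^{-s/\sigma^2}/s=\ln\sigma^2+o(1)$ from the exponent. What remains is a Riemann sum converging to

$$\int_0^\infty\big(2\Phi(-\sqrt t)-e^{-t}\big)\frac{dt}t=\mathbb E\ln\chi_1^2-\mathbb E\ln\mathrm{Exp}(1)=-\ln2 .$$

Hence $c_G(\sigma)\sim\sigma^2/2$.

**OneMax is asymptotically the easiest Lipschitz function.** Let $f$ have a unique optimum and change by at most 1 when one bit is flipped. Add Gaussian noise with $\ln(2+\sigma)\le N^{o(1)}$. Every neighbour pair can be simulated from $(\mathcal N(-1,\sigma^2),\mathcal N(1,\sigma^2))$ by an affine contraction followed by independent Gaussian noise. Adding this pair to the neighbour pairs thus gives a family of screening cost $c_G(\sigma)$. By Theorem 2, $f$ requires at least $(1-o(1))c_G(\sigma)N\ln N$ evaluations.

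**Recombination gains a linear factor over every mutation-based algorithm.** For $\sigma^2=\Theta(N)$, the Voting algorithm, which recombines many individuals, solves OneMax in $O(N\ln N)$ evaluations [14]. Theorem 2 gives $\Omega(N^2\ln N)$ for all mutation-based algorithms under Gaussian noise of this variance. No population size, resampling rule or bandit method can close this gap.

**Selecting at every generation can lose a linear factor.** Consider Gaussian noise, and suppose even that the fitness $i$ of the parent is known. Take a selection rule that keeps the better individual with probability at least $2/3$ when the offspring has fitness $i\pm1$. On an offspring of fitness $i$, one of its two decisions has probability at least $1/2$. That decision has probability at most $1/3$ under one of the two alternatives. Lemma 2.1, with $h^2\le1/(4\sigma^2)$ and a truncation, shows that such a tie costs $\Omega(\sigma^2)$ expected evaluations.

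The noise-free (1+1) EA meets $\Theta(N^2)$ ties on LeadingOnes. A method that follows it by identifying the elite at each generation therefore pays $\Omega(\sigma^2N^2)$. For $\sigma^2\ge N$, this exceeds the cost in Theorem 4 by a factor of order $N$. On OneMax, in contrast, the optimal algorithm of Section 4 does decide at every generation.

**Scope.** The algorithm of Theorem 3 uses the noise law, and that of Theorem 4 uses a variance bound. Theorem 2 also holds for non-additive noise, but we do not claim that it is tight there. The leading constant for LeadingOnes remains open.
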